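\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\U{\mathrm{U}}
\def\IJ{\mathrm{IJ}}
\def\hIJ{\widehat{\mathrm{IJ}}}
\def\tIJ{\widetilde{\mathrm{IJ}}}
\def\done{\hfill$\blacksquare$\medskip}

\title{\bf Consistency, Cost, and Limits of the Higher Order Infinitesimal Jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinitesimal jackknife (IJ) estimates the variance of a random forest from the trees already in it. Peng, Mentch and Stefanski proved it consistent when the forest is nearly linear and the number of trees $N$ grows faster than the sample size $n$. We weaken both requirements. An alternating sum of $r$ higher order IJ terms is consistent for jointly asymptotically normal ensembles whose interactions beyond order $r$ are negligible. For subsamples of size $k$, trees of bounded kurtosis, and correlation $1/\Lambda$ between trees, it needs
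$N\gg\Lambda\max\{k/\sqrt n,(k/\sqrt n)^r\}$.
When $k/n\to0$ and $(n/k)^r\lesssim\Lambda\ll(n/k)^{r+1}$, we show that this many trees are also necessary, for every estimator computed from the data, the subsamples and the tree outputs. When $k/n\to\rho\in(0,1)$ and $n^{r/2}\ll N\ll n^{(r+1)/2}$, the best attainable error is of exact order $\rho^r/\sqrt r$ times the variance of one tree. This last result extends to bootstrap forests with $\rho=1-e^{-1}$.
\end{abstract}

\section{Introduction}

Much of the appeal of resampled ensembles lies in how little they ask of the user: any learning rule can be fit repeatedly and the results averaged. Given a sample $X_1,\dots,X_n$, one draws independent uniformly random subsets $S_1,\dots,S_N$ of $\{1,\dots,n\}$, each of size $k$, and reports
\begin{equation}\label{forest}
\bar s=\frac1N\sum_{b=1}^N s_b,\qquad s_b=s(X_{S_b};\omega_b),
\end{equation}
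where the $\omega_b$ are i.i.d.\ random seeds. We call the $s_b$ trees and $\bar s$ a forest, although the rule $s$ is arbitrary. Attaching a standard error to $\bar s$ is harder than computing it. Since refitting the forest is expensive, it is natural to ask what can be learned from the $N$ trees already in hand.

The usual answer is the infinitesimal jackknife, derived for bagging by Efron \cite{Efron} and applied to forests in \cite{WHE}. Wager and Athey \cite{WA} proved it consistent for a class of forests that use every subsample. Corrections for the Monte Carlo bias caused by finite $N$ appear in \cite{WHE,ZMH,GZH}. Working in the U-statistic framework of \cite{MH,PCM}, Peng, Mentch and Stefanski \cite[Theorem 7]{PMS} obtained consistency for general kernels and finite $N$. Their theorem requires the linear term of the H-decomposition to dominate, and it requires $N\gg n$. Juergens \cite{Juergens} proved the analogue for the ordinary and delete-$d$ jackknife under the same two conditions. Whether estimating the higher order terms would give a better estimator was left open in \cite[Section 5 and Appendix D]{PMS}.

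Other approaches change the way the trees are sampled. The unbiased estimator of Wang and Lindsay \cite{WL} and Xu, Zhu and Shao \cite{XZS} needs pairs of disjoint subsamples, which independent sampling almost never produces once $k$ is much larger than $\sqrt n$. Its complete version is shown in \cite{XZS} to be consistent for $k=o(\sqrt n)$ under further conditions on the kernel. RoyChowdhury and Lam \cite{RL} avoid variance estimation by refitting the forest on a few bootstrap samples, with guarantees for $k=o(n^{1/4})$.

In this paper we leave the forest (\ref{forest}) as it is. We construct an estimator that remains consistent when terms up to any fixed order $r$ contribute to the variance, and we find the number of trees it needs. For $r=1$ and bounded kurtosis, the requirement of \cite{PMS} drops by a factor of $\sqrt n$. When $k\ge\sqrt n$, each further order costs a factor $k/\sqrt n$, and we prove that no estimator can avoid this cost. For subsamples proportional to $n$, we find the best accuracy available from polynomially many trees. To our knowledge, these are the first consistency results and matching lower bounds for ordinary finite forests outside the nearly linear regime.

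Section 2 reviews the existing consistency theorem. Section 3 introduces the estimator and studies its sampling bias and Monte Carlo error. Section 4 contains the main results on consistency and on the number of trees, and Section 5 discusses their scope. Proofs are in the appendices.

\section{Background of the Pseudo Infinitesimal Jackknife}

Let $X_1,\dots,X_n$ be i.i.d.\ from $\mathrm P$, and suppose the law of $s(x_1,\dots,x_k;\omega)$ is unchanged when the $x_i$ are permuted. All of $\mathrm P$, $s$, $k$ and $N\ge2$ may depend on $n$, and an \emph{ensemble} is a sequence of pairs $(\mathrm P,s)$. We write $p=k/n$ and assume throughout that $\limsup p<1$. The symbol $(x)_j$ denotes $x(x-1)\cdots(x-j+1)$.

Let $\E_*$ be expectation over one subsample $S$ and one seed, given the data. Put $\theta=\E[s]$, $\zeta=\V(s)<\infty$ and $\U=\E_*[s(X_S;\omega)]$. Our target is $\sigma^2=\V(\U)$, assumed positive. Two distinct trees have correlation $\sigma^2/\zeta$, and $\V(\bar s)=\sigma^2+(\zeta-\sigma^2)/N$.

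The H-decomposition of the kernel, averaged over the seed, is
\[
f(S):=\E_\omega[s(X_S;\omega)]-\theta=\sum_{\emptyset\ne A\subseteq S}s^{|A|}(X_A),
\]
where the summands are centered and uncorrelated. With $V_j=\V(s^j)$, set
\[
a_j=\binom kjV_j,\qquad v_j=\frac{(k)_j}{(n)_j}\,a_j\le p^ja_j .
\]
Then $\sum_ja_j\le\zeta$ and $\sigma^2=\sum_jv_j\le p\zeta$.

Let $w_i=\mathbf 1\{i\in S\}$. The pseudo infinitesimal jackknife is $\sum_i\cov_*^2(s,w_i)$. For $k/n\to0$ and bounded $\theta$ and $\zeta$, Theorem 7 of \cite{PMS} gives ratio consistency of its $N$-tree version under the conditions
\begin{equation}\label{old}
\frac kn\Big(\frac{\zeta}{kV_1}-1\Big)\to0\qquad\text{and}\qquad\frac{n}{NkV_1}\to0 .
\end{equation}
The proof also uses a law of large numbers for the triangular array $s^1(X_i)^2/V_1$. This amounts to Lindeberg's condition, and an assumption of this kind is made explicit in \cite{Juergens}.

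We will replace the first condition in (\ref{old}) by $\eta_r\to0$, where
\[
\eta_r=\frac{p^{r+1}}{\sigma^2}\sum_{j>r}a_j .
\]
The first expression in (\ref{old}) equals $p^2(\zeta-a_1)/v_1\ge\eta_1$, and $\eta_{r+1}\le p\,\eta_r$, so these conditions weaken as $r$ increases. An ensemble has \emph{finite order} if $\eta_R=O(1)$ for some fixed $R$. This holds whenever $\zeta/\sigma^2$ is at most a constant times a fixed power of $n/k$.

\begin{remark}
In \cite{PMS}, subsamples are selected by independent Bernoulli trials with expected total $N$. Given the number selected, that design differs from ours only in forbidding repeats. The two can be coupled to agree with probability tending to one when $N^2=o\big(\binom nk\big)$.
\end{remark}

\section{Higher Order Infinitesimal Jackknife ($\IJ_r$)}

\subsection{A Regression Approach}

For the bootstrap, \cite{PMS} identifies the IJ with the variance explained by a linear regression of the trees on their weights. We continue that regression with interaction terms. Regard $f$ as a function of $(w_1,\dots,w_n)$, with norm $\|f\|^2=\E_*[f^2]$. Let $\Pi_df$ be the difference between its least squares fits by polynomials of degree at most $d$ and at most $d-1$.

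For $1\le d\le\min(k,n-k)$, the projection $\Pi_d$ has rank $m_d=\binom nd-\binom n{d-1}$. It is given by $\Pi_df(S)=\E_{S'}[h_d(|S\cap S'|)f(S')]$, where $S'$ is a uniform subsample and $h_d$ is the Hahn polynomial \cite{Delsarte}
\[
h_d(o)=m_d\sum_{l=0}^d(-1)^l\frac{\binom dl\binom{n+1-d}{l}}{\binom kl\binom{n-k}{l}}\binom{k-o}{l}.
\]

\begin{definition}
With $\tau_d=(k)_d/(n-k)_d$, let
\[
J_d=\tau_d\|\Pi_df\|^2,\qquad
\hat J_d=\frac{\tau_d}{N(N-1)}\sum_{b\ne b'}(s_b-\bar s)(s_{b'}-\bar s)\,h_d(|S_b\cap S_{b'}|),
\]
both being zero for $d>\min(k,n-k)$. The infinitesimal jackknife of order $r$ and its $N$-tree version are
\[
\IJ_r=\sum_{d=1}^r(-1)^{d+1}J_d,\qquad \hIJ_r=\sum_{d=1}^r(-1)^{d+1}\hat J_d .
\]
\end{definition}

The first term $J_1$ is the pseudo IJ multiplied by the factor $n(n-1)/(n-k)^2$ of \cite{WA}. Its estimate $\hat J_1$ omits the products of a tree with itself, in the spirit of the corrections in \cite{WHE,ZMH,GZH}. The later $J_d$ are orthogonalized counterparts of the statistics in \cite[Appendix D]{PMS}. Computing $\hIJ_r$ requires only the tree outputs and the sizes of the pairwise overlaps.

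\subsection{Sampling Bias}

From here on $r$ is fixed. Unless stated otherwise, constants may depend on $r$, on $R$ and on $\limsup p$.

\begin{theorem}\label{bias}
For $0\le r\le n-k$,
\begin{equation}\label{biasformula}
\sigma^2-\E[\IJ_r]=(-1)^r\sum_{j>r}\binom{j-1}{r}\frac{(n)_r}{(n-j)_r}\,v_j .
\end{equation}
In particular, $\E[\IJ_r]/\sigma^2=1+O(\eta_r)$.
\end{theorem}

Thus $\IJ_r$ gives each of the first $r$ variance components exactly its correct weight. The alternating sign is familiar from the Efron--Stein inequality \cite{ES} and Houdr\'e's iterated jackknife \cite{Houdre}. The advantage of the present form is that each term can be estimated from independently drawn trees.

\subsection{Monte Carlo Error}

Let $K=\E(s-\theta)^4/\zeta^2$, which may be infinite, and define
\[
B_r=\max\Big\{\frac{k}{\sqrt n},\Big(\frac{k}{\sqrt n}\Big)^r\Big\},\qquad
\Delta_r=\frac{\zeta}{N}\min\{\sqrt K\,B_r,\ k^r\}.
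\]

\begin{theorem}\label{mc}
For every ensemble of finite order, $\hIJ_r-\IJ_r=O_p(\Delta_r+\sigma\sqrt{\Delta_r})$.
\end{theorem}

\section{Consistency and the Number of Trees}

\subsection{The Consistency of $\hIJ_r$}

We need a replacement for Lindeberg's condition that makes sense for nonlinear ensembles. For an index set $\Gamma$ with $|\Gamma|\ge k$, let $\U_\Gamma$ be the complete statistic computed from $X_\Gamma$ alone.

\begin{definition}\label{jn}
Fix $\gamma\in(\limsup p,1)$. Let $\Gamma,\Gamma'$ be independent uniform subsets of size $\lceil\gamma n\rceil$, and put $Z=(\U-\theta,\U_\Gamma-\theta,\U_{\Gamma'}-\theta)/\sigma$. The ensemble is \emph{jointly normal} if, for every such $\gamma$ and every $z\in\mathbb R^3$,
\[
\E[e^{\mathrm i z\cdot Z}]-e^{-\V(z\cdot Z)/2}\to0 .
\]
\end{definition}

In words, the central limit theorem holds jointly over overlapping datasets. For ensembles of finite order it suffices to check this conditionally on $\Gamma$ and $\Gamma'$ (Lemma \ref{cond} in Appendix B).

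\begin{theorem}\label{main}
Suppose that $\eta_r\to0$ and $\Delta_r/\sigma^2\to0$.
\begin{enumerate}
\item[(a)] If the ensemble is jointly normal, then $\hIJ_r/\sigma^2\xrightarrow{p}1$.
\item[(b)] If $k\le n/2$, then, with no normality assumption, $\hIJ_r-\hat V_u=o_p(\sigma^2)$. Here $\hat V_u$ is the unbiased estimator of \cite{WL,XZS}, computed for the kernel $\E_\omega[s]$ from all $\binom nk$ subsamples.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{ci}
Let the ensemble be jointly normal, with $\eta_r\to0$, $K=O(1)$ and $N\to\infty$. Suppose that either $k=o(\sqrt n)$ or $N\sigma^2/(\zeta B_r)\to\infty$. If $\hat\zeta$ is the sample variance of the trees, then
\[
\bar s\pm z_{\alpha/2}\big(\hIJ_r+\hat\zeta/N\big)_+^{1/2}
\]
covers $\theta$ with probability tending to $1-\alpha$.
\end{corollary}

\noindent\textbf{Example 1: Nearly Linear Ensembles.}
Suppose $\eta_1\to0$. Given $\Gamma$ and $\Gamma'$, we have $z\cdot Z=\sum_ic_is^1(X_i)/\sqrt{nV_1}+o_{L^2}(1)$ with bounded coefficients $c_i$. By the Lindeberg--Feller theorem, joint normality is equivalent to Lindeberg's condition, and so to asymptotic normality of $(\U-\theta)/\sigma$. Also
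\[
\frac{\Delta_1}{\sigma^2}\le\frac{\zeta\,\min\{\sqrt{Kn},\,n\}}{NkV_1}.
\]
Hence the case $r=1$ of Theorem \ref{main} covers the setting of (\ref{old}) with no additional moments. When $K$ is bounded, $N\gg\sqrt n\,\zeta/(kV_1)$ trees suffice.

\medskip
\noindent\textbf{Example 2: Squared Norm of the Mean.}
Let $X_i\sim\mathcal N(0,I_q)$ with $q\to\infty$, let $s$ be the squared norm of the subsample mean, and let $k\gg\sqrt n$. Then $a_1=2q/k^3$, $a_2=2q(k-1)/k^3$, and all other $a_j$ vanish. So $\eta_2=0$, while $v_2/v_1=(k-1)^2/(n-1)\to\infty$ and (\ref{old}) fails.

Given $\Gamma$ and $\Gamma'$, the variable $z\cdot Z$ is a sum of $q$ i.i.d.\ centered Gaussian quadratic forms. Such forms have kurtosis at most 15, so Lyapunov's theorem gives joint normality, and also $K\le15$. By Theorem \ref{bias} and Lemma \ref{conc} in Appendix B, $\IJ_1/\sigma^2\xrightarrow{p}2$. The usual IJ thus doubles the variance even with infinitely many trees. In contrast, $\zeta B_2/\sigma^2\sim n$, so $\hIJ_2$ is consistent as soon as $N\gg n$.

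The same argument gives joint normality for a sum over $q$ i.i.d.\ coordinates of any finite order kernel with four moments, provided $q$ grows fast enough. Such a sum has the same ratios $a_j/\zeta$ as one summand. Joint normality therefore does not restrict how the variance is divided among the orders.

\begin{remark}
The normality assumption in Theorem \ref{main}(a) cannot simply be deleted. Take $q=1$ in Example 2. Moving the mean of $X_i$ from $0$ to $n^{-1/2}$ changes $n^2\sigma^2$ from $2+o(1)$ to $6+o(1)$. The two data distributions are contiguous, so no estimator is ratio consistent under both.
\end{remark}

\subsection{The Number of Trees Required}

Call an estimator \emph{forest based} if it is a possibly randomized function of the data and of $(S_b,s_b)_{b\le N}$. It has no other access to the kernel. For a sequence $\Lambda=\Lambda_n$, let $\mathcal C(\Lambda)$ be the class of jointly normal ensembles with $K=O(1)$ and $\zeta/\sigma^2=O(\Lambda)$.

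\begin{theorem}\label{threshold}
Suppose that $k/n\to0$ and that, for some integer $r\ge1$,
\[
\liminf\Lambda(k/n)^r>0\qquad\text{and}\qquad\Lambda(k/n)^{r+1}\to0 .
\]
A forest based estimator $\hat V$ with $\hat V/\sigma^2\xrightarrow{p}1$ for every ensemble in $\mathcal C(\Lambda)$ exists if and only if
\[
\frac{N}{\Lambda B_r}\to\infty .
\]
In that case $\hIJ_r$ is such an estimator.
\end{theorem}

For instance, let $k=n^\beta$ with $1/2<\beta<1$, and let $\Lambda=n^\lambda$ with $\lambda\ge1-\beta$. The threshold for $N$ is $n$ raised to the power
\[
\lambda+\Big\lfloor\frac{\lambda}{1-\beta}\Big\rfloor\Big(\beta-\frac12\Big).
\]
It jumps each time the trees become weakly enough correlated for another order of interaction to matter.

The case $r=1$ parallels a known fact about linear regression with a known design covariance: explained variance can be estimated from about the square root of the dimension many observations \cite{Dicker,VG,KV}. Our off-diagonal estimator and our use of Gaussian priors follow that literature.

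\subsection{Proportional Subsamples and the Bootstrap}

When $k/n\to\rho\in(0,1)$, every order may contribute even though $\zeta/\sigma^2$ is bounded. Moreover, for $\rho>1/2$ the weights $\tau_d\approx\{\rho/(1-\rho)\}^d$ grow geometrically. The Good--Toulmin series for unseen species \cite{GT} has the same difficulty, and we borrow the remedy of averaging its partial sums \cite{ET,OSW}. For $r\ge2$, define weights $\pi_l$ and an estimator by
\[
\sum_{l=0}^r\pi_lx^l=\{x^2-\rho^2(1-x)^2\}\{\rho^2+(1-\rho^2)x\}^{r-2},\qquad
\tIJ_r=\sum_{l=1}^r\pi_l\,\hIJ_l .
\]

\begin{theorem}\label{prop}
Let $k/n\to\rho\in(0,1)$. There are constants $c_\rho,C_\rho>0$, depending only on $\rho$, such that the following hold for every $r\ge2$.
\begin{enumerate}
\item[(a)] If $N/n^{r/2}\to\infty$, then for every ensemble in $\mathcal C(1)$,
\[
\P\Big(|\tIJ_r-\sigma^2|\le C_\rho\frac{\rho^r}{\sqrt r}\,\zeta\Big)\to1 .
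\]
\item[(b)] If $N/n^{(r+1)/2}\to0$, then for every forest based $\hat V$ there is an ensemble in $\mathcal C(1)$ such that, for all large $n$, we have $K\le4$, $\zeta/\sigma^2\le16/\rho$ and
\[
\P\Big(|\hat V-\sigma^2|\ge c_\rho\frac{\rho^r}{\sqrt r}\,\zeta\Big)\ge\frac13 .
\]
\end{enumerate}
\end{theorem}

So polynomially many trees give any prescribed accuracy, at any subsampling fraction below one. No polynomial number gives consistency over the whole class.

A bootstrap forest can be put in this form after it has been built. Let $k_-=\lfloor(1-e^{-1})n-n^{2/3}\rfloor$ and $k_+=\lceil(1-e^{-1})n+n^{2/3}\rceil$. By the bounded differences inequality, for large $n$ a bootstrap sample has between $k_-$ and $k_+$ distinct indices with probability at least $1-2e^{-n^{1/3}}$. Conditioning on this event therefore leaves a forest of polynomial size unchanged with probability tending to one. We then pad each in-bag set to size $k_+$ with uniformly chosen unused indices.

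\begin{corollary}\label{boot}
For bootstrap forests conditioned and padded in this way, both parts of Theorem \ref{prop} hold with $\rho=1-e^{-1}$. In part (b), the estimator may also use the bootstrap counts.
\end{corollary}

\section{Discussion}

Near linearity is not needed in order to estimate the variance of a forest from its own trees. The information about higher order terms lies in how the covariance of two trees changes with the overlap of their subsamples. For $k\gg\sqrt n$, independent sampling makes that overlap vary only by a fraction of order $\sqrt n/k$ of its mean. This is why each additional order costs a factor $k/\sqrt n$.

The lower bounds concern independently drawn subsamples and estimators that treat the learner as a black box. They do not apply to matched designs such as that of \cite{XZS}, or to methods that use the internal structure of a tree. For $r\ge2$, joint normality is a hypothesis that must be checked for the learner at hand. Finally, as in \cite{PMS}, the intervals cover the expected prediction $\theta$. We have not treated ensembles whose order grows with $n$.

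\appendix

\section{Proofs and Calculations for the Bias and Monte Carlo Error}

We use the following standard facts about functions on the $j$-subsets of $\{1,\dots,n\}$ with the uniform measure \cite{Delsarte,Filmus}. The ranges of $\Pi_d$, $0\le d\le\min(j,n-j)$, form an orthogonal decomposition of all such functions. The range of $\Pi_d$ has dimension $m_d$, is irreducible under permutations of the indices, and is spanned by the permuted copies of $\chi_d=\prod_{i=1}^d(w_{2i-1}-w_{2i})$.

For $j\le m$, let $T_{j,m}g(\Gamma)$ be the average of $g$ over the $j$-subsets of an $m$-set $\Gamma$. Counting gives $T_{j,m}\chi_d=\{(j)_d/(m)_d\}\chi_d$. It also shows that $\chi_d$ has squared norm $2^d(j)_d(n-j)_d/(n)_{2d}$ on $j$-sets. Thus $T_{j,m}$ preserves the decomposition, and by Schur's lemma
\begin{equation}\label{T}
\|T_{j,m}\Pi_dg\|^2=\frac{(j)_d\,(n-m)_d}{(m)_d\,(n-j)_d}\,\|\Pi_dg\|^2 .
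\end{equation}
Since $v_j\le p^ja_j$ and $\limsup p<1$, we also have, for fixed $R$ and $l$,
\begin{equation}\label{tail}
\sum_{j>R}j^lv_j\le C\eta_R\sigma^2 .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{bias}:}
Let $g_j(A)=s^j(X_A)$ for $|A|=j$, so that $f=\sum_j\binom kjT_{j,k}g_j$. All values of all the $g_j$ are centered and uncorrelated. Hence $\E\|\Pi_dg_j\|^2=m_dV_j/\binom nj$ for $d\le\min(j,n-j)$, and cross terms between different $j$ have mean zero. By (\ref{T}), for $1\le d\le n-k$,
\begin{equation}\label{EJ}
\E[J_d]=m_d\sum_j\frac{(j)_d}{(n-j)_d}\,v_j .
\end{equation}
Put $u_d=\binom{j-1}{d}(n)_d/(n-j)_d$, so that $u_0=1$. We claim that
\[
u_d+u_{d-1}=m_d\frac{(j)_d}{(n-j)_d}.
\]
After multiplication by $d!\,(n-j)_d/(n)_{d-1}$, this reads
\[
(j-1)_{d-1}\{(j-d)(n-d+1)+d(n-j-d+1)\}=(j)_d(n-2d+1),
\]
which holds because the expression in braces is $j(n-2d+1)$. The coefficient of $v_j$ in $\sigma^2-\E[\IJ_r]$ therefore telescopes to $(-1)^ru_r$. This proves (\ref{biasformula}). The ratio $(n)_r/(n-j)_r$ is bounded for $j\le k$, so (\ref{tail}) gives the last claim. \done

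\noindent\textbf{Proof of Theorem \ref{mc}:}
Fix $1\le d\le\min(r,k)$. By (\ref{tail}) and (\ref{EJ}), $\E[J_d]=O(\sigma^2)$. Let $\phi(S)\in\mathbb R^{m_d}$ be $\sqrt{\tau_d}$ times an orthonormal basis of the range of $\Pi_d$. Then
\[
\phi(S)\cdot\phi(S')=\tau_dh_d(|S\cap S'|),\quad |\phi|^2=\tau_dm_d,\quad \E[\phi]=0,\quad \E[\phi\phi^T]=\tau_dI .
\]
Put $B=\tau_d\sqrt{m_d}$. Since $\tau_d\le Cp^d$, we have $B\le CB_r$ and $\tau_dm_d\le Ck^r$. Since $K\ge1$ and $B_r\le k^r$, we also have $\zeta B/N\le C\Delta_r$.

Write $t_b=s_b-\theta$, $\phi_b=\phi(S_b)$ and $Y_b=t_b\phi_b$. Let $y=\E_*[Y_1]$ and $\Sigma=\E_*[Y_1Y_1^T]$, so that $|y|^2=J_d$. Then
\[
\hat J_d=A_0-2\bar tA_1+\bar t^{\,2}A_2,
\]
where $A_0,A_1,A_2$ are the averages over $b\ne b'$ of $Y_b\cdot Y_{b'}$, $Y_b\cdot\phi_{b'}$ and $\phi_b\cdot\phi_{b'}$.

Given the data, $A_0$ is a U-statistic of order two with mean $J_d$, and
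\[
\V_*(A_0)\le\frac4N\,y^T\Sigma y+\frac{2\|\Sigma\|_F^2}{N(N-1)}
\le\frac{4J_d\|\Sigma\|_F}{N}+\frac{4\|\Sigma\|_F^2}{N^2}.
\]
Conditioning on $S_1,S_2$ and applying Cauchy--Schwarz gives
\[
\E\|\Sigma\|_F^2=\E[t_1^2t_2^2(\phi_1\cdot\phi_2)^2]\le K\zeta^2B^2 .
\]
Also $\E\|\Sigma\|_F\le\E[\mathrm{tr}\,\Sigma]=\tau_dm_d\zeta$. Hence $\|\Sigma\|_F/N=O_p(\Delta_r)$, and $A_0-J_d=O_p(\Delta_r+\sigma\sqrt{\Delta_r})$.

Next, $A_1$ is $y\cdot\bar\phi$ plus the average of $(Y_b-y)\cdot\phi_{b'}$. The first part has second moment $\tau_d\E[J_d]/N=O(B\sigma^2/N)$. In the second part, terms from different unordered pairs are uncorrelated, so its second moment is at most $4\zeta B^2/N^2$. Likewise $\E[A_2^2]\le4B^2/N^2$. Since $\E[\bar t^{\,2}]\le\zeta$, both $\bar tA_1$ and $\bar t^{\,2}A_2$ are $O_p(\Delta_r+\sigma\sqrt{\Delta_r})$. Summing over $d$ completes the proof. \done

\section{Proofs for the Consistency of $\hIJ_r$}

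Let $m=\lceil\gamma n\rceil$. If $\eta_R=O(1)$, then
\begin{equation}\label{varG}
\V(\U_\Gamma)=\sum_j\frac{(k)_j}{(m)_j}a_j\le C\sum_{j\le R}v_j+(p/\gamma)^{R+1}\sum_{j>R}a_j=O(\sigma^2).
\end{equation}

\begin{lemma}\label{cond}
An ensemble of finite order is jointly normal if the convergence in Definition \ref{jn} holds in probability with the expectation and variance taken conditionally on $(\Gamma,\Gamma')$.
\end{lemma}

\begin{proof}
The conditional mean of $Z$ is zero. Its conditional covariance matrix is nonrandom except for the entry
\[
\sigma^{-2}\cov(\U_\Gamma,\U_{\Gamma'}\mid\Gamma,\Gamma')=\sum_j\frac{v_j}{\sigma^2}\,Q_j,\qquad
Q_j=\frac{(n)_j\,(|\Gamma\cap\Gamma'|)_j}{(m)_j^2}.
\]
Each $Q_j$ is nonnegative with mean one. For fixed $j$ it tends to one in probability, because $|\Gamma\cap\Gamma'|/n\xrightarrow{p}\gamma^2$, and hence in $L^1$. For $L\ge R$ we have $\sum_{j>L}v_j/\sigma^2\le p^{L-R}\eta_R$, which is uniformly small for large $L$. So the conditional and unconditional covariance matrices differ by $o_p(1)$, and bounded convergence gives the result.
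\end{proof}

\begin{lemma}\label{conc}
For a jointly normal ensemble of finite order, $\E|J_d-\E[J_d]|=o(\sigma^2)$ for every fixed $d$.
\end{lemma}

\begin{proof}
We begin with the two-copy argument of Hoeffding \cite{H52}. Put $D=(\U_\Gamma-\U)/\sigma$ and $D'=(\U_{\Gamma'}-\U)/\sigma$. Given the data $X$, these are i.i.d.\ with mean zero, so they are uncorrelated. By (\ref{varG}), every subsequence has a further subsequence along which $\E[D^2]\to c$. Along it, $(D,D')$ converges to a pair of independent $\mathcal N(0,c)$ variables, and $D^2$ is uniformly integrable. For each $M>0$,
\[
\V\big(\E[D^2\wedge M\mid X]\big)=\cov(D^2\wedge M,\,D'^2\wedge M)\to0 .
\]
It follows that $\E[D^2\mid X]-\E[D^2]\to0$ in $L^1$ along the whole sequence.

Let $\xi_l=(J_l-\E[J_l])/\sigma^2$ and $b_l(\gamma)=(n-m)_l/(m)_l$. Since $\U_\Gamma-\theta=T_{k,m}f(\Gamma)$, equation (\ref{T}) gives $\E[D^2\mid X]=\sum_{l\ge1}b_l(\gamma)J_l/\sigma^2$. Therefore, for every admissible $\gamma$,
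\begin{equation}\label{series}
\sum_{l\ge1}b_l(\gamma)\,\xi_l\to0\quad\text{in }L^1 .
\end{equation}

Fix one admissible $\gamma_0$, with corresponding size $m_0$. By (\ref{varG}), $\sum_lb_l(\gamma_0)\E|\xi_l|\le C$. For $\gamma>\gamma_0$, comparing factors gives $b_l(\gamma)\le q_n^{\,l}\,b_l(\gamma_0)$, where $q_n=(n-m)m_0/\{m(n-m_0)\}$. With $x=(1-\gamma)/\gamma$ and $x_0=(1-\gamma_0)/\gamma_0$, we have $q_n\to x/x_0<1$ and $b_l(\gamma)\to x^l$.

Now induct on $d$. If $\E|\xi_l|\to0$ for all $l<d$, then (\ref{series}) gives
\[
x^d\limsup\E|\xi_d|\le C(x/x_0)^{d+1},
\]
where $C$ does not depend on $\gamma$. Letting $x\downarrow0$ shows that $\E|\xi_d|\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:}
By Theorem \ref{mc}, $\hIJ_r=\IJ_r+o_p(\sigma^2)$. Part (a) follows from Lemma \ref{conc} and Theorem \ref{bias}.

For (b), $\hat V_u$ equals $(\U-\theta)^2$ minus the average of $f(S)f(S')$ over disjoint pairs. Averaging $\chi_d$ over the $k$-subsets of the complement of $S$ gives $(-1)^d\tau_d\chi_d(S)$. Hence $\hat V_u=\sum_{d=1}^k(-1)^{d+1}J_d$, and there is nothing more to prove if $r\ge k$. Otherwise, since $k\le n/2$, the $\tau_d$ are nonincreasing and $\tau_{r+1}\le(2p)^{r+1}$. The terms of $f$ with $|A|\le r$ form a polynomial of degree at most $r$ in $w$, so
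\[
\E|\hat V_u-\IJ_r|\le\tau_{r+1}\sum_{d>r}\E\|\Pi_df\|^2\le(2p)^{r+1}\sum_{j>r}a_j=2^{r+1}\eta_r\sigma^2 ,
\]
which is $o(\sigma^2)$. \done

\noindent\textbf{Proof of Corollary \ref{ci}:}
Put $\sigma_N^2=\sigma^2+\zeta/N$. Under either hypothesis $\Delta_r=o(\sigma_N^2)$. Theorems \ref{bias} and \ref{mc} and Lemma \ref{conc} then give $\hIJ_r=\sigma^2+o_p(\sigma_N^2)$. Joint normality gives $(\U-\theta)/\sigma\Rightarrow\mathcal N(0,1)$. Passing to subsequences, we may assume that $k^2/n$ is either bounded away from zero or tends to zero.

In the first case $\zeta/N=o(\sigma^2)$. Thus $\bar s-\U=o_p(\sigma)$ and $\hat\zeta/N=o_p(\sigma^2)$, and the result follows.

In the second case $p\to0$. The bound $\sigma^2\le p\zeta$, applied to the kernels $s$ and $(s-\theta)^2$, shows that $\V_*(s)/\zeta\xrightarrow{p}1$. Also $\E_*(s-\theta)^4=O_p(\zeta^2)$. Conditionally on the data, Chebyshev's inequality gives $\hat\zeta/\zeta\xrightarrow{p}1$, and Lyapunov's theorem shows that $\sqrt{N/\zeta}\,(\bar s-\U)$ is asymptotically standard normal. This variable is therefore asymptotically independent of $(\U-\theta)/\sigma$. So $(\bar s-\theta)/\sigma_N\Rightarrow\mathcal N(0,1)$, and Slutsky's lemma finishes the proof. \done

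\section{Proofs for the Number of Trees}

Both lower bounds come from one construction. Let $O=|S_1\cap S_2|$. This variable is hypergeometric with mean $\mu=k^2/n$, and $\E[(O)_j]=(k)_j^2/(n)_j$.

\begin{lemma}\label{priors}
Fix $R\ge1$, $e\in\{0,1\}$ and $\epsilon\in(0,1/2]$. For all large $n$, suppose that $R\le k$ and that $\delta(o)=\sum_{j=0}^R\delta_j(o)_j/(k)_j$ satisfies
\[
\sum_{j=0}^R|\delta_j|\le1,\qquad \epsilon N\{\E[\delta(O)^2]\}^{1/2}\le\frac12,\qquad
g:=\epsilon\,|\E[\delta(O)]-\delta(0)|>0 .
\]
Put $\sigma_0^2=ep+\sum_{j\ge1}|\delta_j|(k)_j/(n)_j$. Then for every forest based $\hat V$ there is a jointly normal ensemble such that, for all large $n$,
\[
K\le4,\qquad 1\le\zeta\le5,\qquad \sigma_0^2/3\le\sigma^2\le2\sigma_0^2,\qquad
\P(|\hat V-\sigma^2|\ge g/3)\ge1/3 .
\]
\end{lemma}

\begin{proof}
\emph{Two priors on kernels.} For $\iota\in\{0,1\}$, put
\[
\alpha_j^{(\iota)}=|\delta_j|+e\mathbf 1\{j=1\}+\iota\epsilon\delta_j\ge0,\qquad
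\nu^{(\iota)}=2-\iota\epsilon\,\delta(k)\ge1 .
\]
Let $\mathrm P$ be uniform on $(0,M]$ for a large integer $M$, and call $\lceil x\rceil$ the label of $x$. Let $\psi=(\psi_E)$ be i.i.d.\ standard normal variables indexed by the subsets $E$ of $\{1,\dots,M\}$. With $\omega\sim\mathcal N(0,1)$, define the symmetric kernel
\[
s(x_1,\dots,x_k;\omega)=\sum_{j=0}^R\Big\{\alpha_j^{(\iota)}\Big/\binom kj\Big\}^{1/2}
\sum_{\substack{A\subseteq\{1,\dots,k\}\\|A|=j}}\psi_{\{\lceil x_i\rceil:\,i\in A\}}+\sqrt{\nu^{(\iota)}}\,\omega .
\]
Each value of $\psi$ gives one kernel, and that kernel has $\eta_R=0$.

\emph{Most of these kernels have the stated properties.} Fix $n$. Let $\Xi$ be the array of the variables $\psi_{\{\lceil X_i\rceil:\,i\in A\}}$ for $A\subseteq\{1,\dots,n\}$ with $1\le|A|\le R$. Let $G$ be an i.i.d.\ standard normal array of the same size. For every continuous $F$ of polynomial growth,
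\[
\E[F(\Xi)\mid\psi]\to\E[F(G)]\quad\text{in }L^2\text{ as }M\to\infty .
\]
To see this, compute the first two moments of the left side using two independent datasets. With probability tending to one their $2n$ labels are distinct, and the two arrays are then independent copies of $G$. On the remaining event the conditional moments are bounded uniformly in $M$.

Thus the law of $\Xi$ given $\psi$ converges in probability to that of $G$, weakly and with all moments. Consequently $K\to3$, and $\zeta$ tends to $\sum_{j\ge1}\alpha_j^{(\iota)}+\nu^{(\iota)}\in[3/2,9/2]$. Also $\sigma^2\to\sigma_\iota^2$, where
\[
\sigma_1^2=\sigma_0^2+\epsilon\sum_{j\ge1}\delta_j\frac{(k)_j}{(n)_j}=\sigma_0^2+\epsilon\{\E[\delta(O)]-\delta(0)\}.
\]
In particular $|\sigma_1^2-\sigma_0^2|=g\le\sigma_0^2/2$. For each of the finitely many pairs $(\Gamma,\Gamma')$, the vector $Z$ is an affine function of $\Xi$.

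We may therefore choose $M=M_n\ge n^3$ so that, under either prior, the following hold with probability at least $1-1/n$:
\begin{itemize}
\item $K\le4$, $1\le\zeta\le5$ and $|\sigma^2-\sigma_\iota^2|\le g/6$;
\item for every pair $(\Gamma,\Gamma')$, the conditional law of $Z$ is within bounded Lipschitz distance $1/n$ of the centered normal law with the same covariance.
\end{itemize}
Call such kernels good. They satisfy $\sigma_0^2/3\le\sigma^2\le2\sigma_0^2$, and by Lemma \ref{cond} every sequence of good kernels is jointly normal.

\emph{The priors are hard to distinguish.} Condition on the subsamples and on data with distinct labels, and integrate over $\psi$ and the seeds. The vector $(s_b)_{b\le N}$ is then centered Gaussian with covariance
\[
(\Sigma_\iota)_{bb'}=\sum_{j=0}^R\alpha_j^{(\iota)}\frac{(|S_b\cap S_{b'}|)_j}{(k)_j}+\nu^{(\iota)}\mathbf 1\{b=b'\}.
\]
Both matrices are at least $I$ in the positive semidefinite order. Their difference $H=\Sigma_1-\Sigma_0$ has zero diagonal and off-diagonal entries $\epsilon\,\delta(|S_b\cap S_{b'}|)$. The two Kullback--Leibler divergences sum to
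\[
\tfrac12\mathrm{tr}(\Sigma_0^{-1}H\Sigma_1^{-1}H)\le\tfrac12\|H\|_F^2 .
\]
By Pinsker's inequality, the conditional total variation distance is at most $\|H\|_F/2$. Its expectation is at most $\frac12\epsilon N\{\E[\delta(O)^2]\}^{1/2}\le1/4$. The data and subsamples have the same law under both priors, and a label is repeated with probability at most $1/n$. So the two laws of everything $\hat V$ observes are within total variation distance $1/4+1/n$.

The events $\{|\hat V-\sigma_\iota^2|<g/2\}$, $\iota=0,1$, are disjoint. Hence for some $\iota$ we have $|\hat V-\sigma_\iota^2|\ge g/2$ with probability at least $3/8-1/(2n)$ under prior $\iota$. For large $n$, some good kernel makes this probability at least $1/3$. For that kernel the event implies $|\hat V-\sigma^2|\ge g/3$.
\end{proof}

By \cite[Theorem 4]{H63}, the expectation of a convex function of $O$ is at most its value for a Binomial$(k,p)$ variable. Hence
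\begin{equation}\label{moments}
\E(O-\mu)^2\le\mu,\qquad\text{and}\qquad \E(O-\mu)^{2l}\le C_l\,\mu^l\ \text{ if }\mu\ge1 .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{threshold}:}
On $\mathcal C(\Lambda)$ we have $\eta_r=O(\Lambda p^{r+1})\to0$ and $\Delta_r/\sigma^2=O(\Lambda B_r/N)$. Sufficiency follows from Theorem \ref{main}(a).

For necessity, pass to a subsequence on which $N/(\Lambda B_r)$ is bounded and $\mu$ is either bounded or tends to infinity. Take $R=1$ in the first case and $R=r$ in the second. In both cases $B_r\le C\mu^{R/2}$. Let
\[
\delta(o)=\frac c\Lambda\Big(1-\frac o\mu\Big)^R .
\]
Expanding powers of $o$ in falling factorials and using $k/\mu=1/p$ gives
\[
\delta_j=\frac{c}{\Lambda p^j}\Big\{(-1)^j\binom Rj+o(1)\Big\},
\]
with no error term when $R=1$. Since $\liminf\Lambda p^R>0$, a small constant $c>0$ makes $\sum_j|\delta_j|\le1$.

By (\ref{moments}), $N\{\E[\delta(O)^2]\}^{1/2}\le CN/(\Lambda\mu^{R/2})=O(1)$. Also $\E[\delta(O)]=o(1/\Lambda)$: it is zero if $R=1$, and otherwise $\mu\to\infty$. Lemma \ref{priors} therefore applies with $e=0$ and a small fixed $\epsilon$, and
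\[
g\sim\frac{\epsilon c}{\Lambda},\qquad\sigma_0^2\sim\frac{(2^R-1)c}{\Lambda}.
\]
The resulting ensemble has $\zeta/\sigma^2=O(\Lambda)$. With probability at least $1/3$, its relative error $|\hat V/\sigma^2-1|$ exceeds a positive constant. Off the subsequence, use the mean of standard normal observations, for which $\zeta/\sigma^2=1/p=O(\Lambda)$. This gives a member of $\mathcal C(\Lambda)$ on which $\hat V$ is inconsistent. \done

\noindent\textbf{Proof of Theorem \ref{prop}:}
In this proof, $C$ depends only on $\rho$. Both parts use the function
\[
b(y)=\frac{\rho-y}{1-\rho y},
\]
which has modulus one on the unit circle. Complex analytic arguments of this kind were used for a related problem in \cite{PSW}. The gain of $r^{-1/2}$ from multiplying powers of $b$ by $1-y^2$ is due to Szehr and Zarouf \cite{SZ}, and we include a short proof of it.

(a) Every ensemble in $\mathcal C(1)$ has finite order, and $\Delta_l=o(\zeta)$ for $1\le l\le r$. Theorem \ref{mc} and Lemma \ref{conc} give $\hIJ_l=\E[\IJ_l]+o_p(\zeta)$. Since $\sum_{l=0}^r\pi_l=1$ and $\IJ_0=0$, Theorem \ref{bias} gives
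\[
\sigma^2-\tIJ_r=\sum_ja_j\,\frac{(k)_j}{(n)_j}\sum_{l=0}^r(-1)^l\pi_l\binom{j-1}{l}\frac{(n)_l}{(n-j)_l}+o_p(\zeta).
\]
For each fixed $j$, the coefficient of $a_j$ tends to $\beta_j=\rho^j\sum_l(-1)^l\pi_l\binom{j-1}{l}$. The convergence is uniform in $j\le k$, since both quantities are $O(j^r\rho_1^{\,j})$ for any fixed $\rho_1\in(\rho,1)$. Hence
\[
|\tIJ_r-\sigma^2|\le\zeta\sup_j|\beta_j|+o_p(\zeta).
\]
From $\sum_{j\ge1}\binom{j-1}{l}z^j=\{z/(1-z)\}^{l+1}$ and the definition of the $\pi_l$,
\[
\sum_{j\ge1}\beta_jy^j=\frac{\rho y}{1-\rho y}\sum_{l=0}^r\pi_l\Big(\frac{-\rho y}{1-\rho y}\Big)^l
=\rho^{r+1}\,\frac{y(y^2-1)}{(1-\rho y)^3}\,b(y)^{r-2}.
\]
Write $b(e^{\mathrm it})=e^{\mathrm i\varphi(t)}$. Then $\varphi'(t)=(1-\rho^2)/(1-2\rho\cos t+\rho^2)$, so $|\varphi''(t)|\ge|\sin t|/C$. We obtain
\[
\beta_j=\frac{\rho^{r+1}}{2\pi}\int_{-\pi}^{\pi}A(t)\,e^{\mathrm i\{(r-2)\varphi(t)-jt\}}\,dt ,
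\]
where $A$ is smooth, depends only on $\rho$, and vanishes at $0$ and $\pm\pi$.

Van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein} states that if a real phase satisfies $|\Phi''|\ge\lambda$ on an interval, then over that interval $|\int Ae^{\mathrm i\Phi}|\le C\lambda^{-1/2}(\sup|A|+\int|A'|)$. Split $[-\pi,\pi]$ dyadically according to the distance from $\{0,\pm\pi\}$. For $r\ge3$, the four intervals at distance of order $2^{-u}$ contribute at most $C(r2^{-u})^{-1/2}2^{-u}$. Summing over $u\ge0$ gives $\sup_j|\beta_j|\le C\rho^r/\sqrt r$. For $r=2$ this bound is immediate.

(b) Let $c_j$ be the Taylor coefficients of $b^{r+1}$. On the unit circle $|b|=1$ and $|b'|\le C$. By Cauchy--Schwarz and Parseval's identity,
\[
\sum_j|c_j|\le\Big\{\sum_j\frac1{1+j^2/r^2}\Big\}^{1/2}\Big\{\sum_j(1+j^2/r^2)c_j^2\Big\}^{1/2}\le C\sqrt r .
\]
The Taylor series of $(1-\rho y)^{-r-1}$ has absolutely summable coefficients. So it has a partial sum $T$, with $T(0)=1$, such that the absolute values of the coefficients of $(\rho-y)^{r+1}T(y)$ sum to at most $C_1\sqrt r$, where $C_1$ depends only on $\rho$. Set
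\[
\delta(o)=\frac{(p-o/k)^{r+1}\,T(o/k)}{2C_1\sqrt r}.
\]
This polynomial has fixed degree. As $k\to\infty$, its coefficients $\delta_j$ tend to those of $(\rho-y)^{r+1}T(y)/(2C_1\sqrt r)$. Hence $\sum_j|\delta_j|\le1$ for large $n$.

By (\ref{moments}), $\E[\delta(O)^2]=O(n^{-r-1})$, so $N^2\E[\delta(O)^2]\to0$. Lemma \ref{priors} applies with $e=1$ and $\epsilon=1/2$, and $g\to\rho^{r+1}/(4C_1\sqrt r)$. The resulting ensemble has $K\le4$, $\zeta\le5$ and $\sigma^2\ge p/3$. Thus $\zeta/\sigma^2\le16/\rho$ for large $n$, and the error is at least $g\zeta/15$ with probability at least $1/3$. \done

\noindent\textbf{Proof of Corollary \ref{boot}:}
The conditioned bootstrap counts are exchangeable. A padded set is therefore a uniform $k_+$-subset. Given that set, the counts on it are exchangeable with a law that does not depend on the set, so they can be absorbed into $\omega$. The forest then has the form (\ref{forest}) with $k=k_+$, and part (a) applies.

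For part (b), let the learner choose $k_-$ of its distinct observations uniformly at random and apply to them the kernel constructed in Theorem \ref{prop}(b) for $k=k_-$. Since $\mathrm P$ is continuous, distinct indices carry distinct observations almost surely. The chosen set is a uniform $k_-$-subset, so $\U$, $\U_\Gamma$, $\zeta$ and $K$ are those of that kernel. Given the chosen set, the counts and the padding can be simulated without knowing the kernel. Any estimator that uses them is thus a randomized forest based estimator for $k=k_-$, and Theorem \ref{prop}(b) applies. \done

\end{document}
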